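\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1.2in,bottom=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{An elementary proof of the oracle inequality\\ for selective machine learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective machine learning chooses the two nuisance learners of a doubly robust estimator by minimizing a cross-validated pseudo-risk. Its main guarantee is an oracle inequality, which Cui and Tchetgen Tchetgen proved by means of an exponential inequality for degenerate U-statistics. In this paper, we derive the same guarantee from the triangle inequality and Hoeffding's inequality for a sample mean. The reason this is possible is that each term of the pseudo-risk is the squared diameter of a finite set, and a diameter changes little when the points move little. The argument covers the full range of parameters in the original theorem, has explicit constants, and gives leading constant one on the square root scale. Finally, we show by an example that the order of the remainder cannot be improved.
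\end{abstract}

\noindent{\bf keywords} Cross-Validation, Doubly Robust, Model Selection, Oracle Inequality, Pseudo-Risk

\section{Introduction}

Oracle inequalities are the usual justification for choosing among learners by cross-validation. They are well understood when the criterion is an average of losses over the validation sample \citep{vaart2006}. Choosing nuisance learners for a doubly robust functional does not fit this pattern, because the bias of the resulting estimator is not the mean of an observable loss. Building on a suggestion of \citet{robins2007}, \citet{cui2024} proposed to select the learner of each nuisance function for which the estimate varies least as the other learner is changed. They measure this variation by a quadratic pseudo-risk, an approach that \citet{sun2022} extended to multiply robust functionals.

The main theorem of \citet[Theorem~5.1]{cui2024} says that the selected learners have nearly the pseudo-risk of the oracle choice, up to a remainder that is logarithmic in the number of learners and can be of order $1/n$. Their proof, the only one known to us, extends Lemma~8.1 of \citet{vaart2006} to second order U-statistics by way of the exponential inequality of \citet{gine2000}.

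In this paper, we show that none of this machinery is needed. We compare the selector with the oracle on the square root scale, where the comparison is deterministic, and square only after taking expectations. The sole probabilistic input is the inequality of \citet{hoeffding1963}, used with a union bound. The proof involves no U-statistics, no Bernstein condition and no relation between variance and risk.

The ingredients are classical. Comparing an empirical minimizer with an oracle through a uniform deviation is the basic lemma of Vapnik and Chervonenkis; see \citet[Lemma~8.2]{devroye1996}. The closest precedent for applying it to a maximum of distances is the analysis of minimum distance estimates by \citet{yatracos1985} and \citet[Chapter~6]{devroye2001}. Our bound on a maximum of sample means is also standard \citep[Section~2.5]{boucheron2013}. Recently, \citet{ran2026} applied the basic lemma to a validation criterion built from influence functions, and \citet{laan2026} obtained oracle inequalities for minimax tournaments in off-policy evaluation; both concern other selectors. Our contribution is to notice that the classical argument, once applied to the square root of the pseudo-risk, yields the whole theorem, including its fast rate.

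\section{Selective machine learning as a comparison of diameters}

\subsection{Doubly robust functionals and sample splitting}

Let $O_1,\ldots,O_n$ be independent copies of an observation $O$ that includes covariates $X$. The target is $E\{H(p,b)\}$, where $p$ and $b$ are unknown functions and
\[
H(p,b)=b(X)p(X)h_1(O)+b(X)h_2(O)+p(X)h_3(O)+h_4(O)
\]
for known $h_1,\ldots,h_4$ \citep{robins2008}. There are $K$ candidate learners for $p$ and $L$ for $b$.

For $s=1,\ldots,S$, a vector $T^s\in\{0,1\}^n$, independent of the data, defines a training sample $\{O_i:T_i^s=0\}$ and a validation sample $\{O_i:T_i^s=1\}$ of size $n_s\geq1$. Different splits may overlap in any way. We define the effective validation size $m$ by
\[
\frac1m=\frac1S\sum_{s=1}^S E\left(\frac1{n_s}\right),
\]
so that $m$ is the common size when all validation samples have the same fixed size. Throughout, $E$ averages over the data and the splits.

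The $s$-th training sample produces estimates $\widehat p_k^s$ and $\widehat b_l^s$; any independent randomization used by the learners is counted as part of that sample. Let $\PP_s^1$ be the empirical measure of the $s$-th validation sample, and let $\PP^1$ integrate over a new observation with the estimates held fixed. Put
\[
\widehat\psi^s_{k,l}=\PP^1_s\{H(\widehat p^s_k,\widehat b^s_l)\},\qquad
\psi^s_{k,l}=\PP^1\{H(\widehat p^s_k,\widehat b^s_l)\}.
\]

\subsection{The mixed-minimax selector and its oracle}

Collect these numbers over the splits into vectors $\widehat\psi_{k,l},\psi_{k,l}\in\mathbb R^S$, and give $\mathbb R^S$ the norm $\|x\|=(S^{-1}\sum_s x_s^2)^{1/2}$. The rows and columns of the array $(\widehat\psi_{k,l})$ have diameters
\[
\widehat D(k)=\max_{l_1,l_2}\|\widehat\psi_{k,l_1}-\widehat\psi_{k,l_2}\|,\qquad
\widehat D'(l)=\max_{k_1,k_2}\|\widehat\psi_{k_1,l}-\widehat\psi_{k_2,l}\|.
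\]
Define $D(k)$ and $D'(l)$ in the same way from $(\psi_{k,l})$. The empirical pseudo-risk of \citet{cui2024} is exactly $\widehat D(k)^2+\widehat D'(l)^2$, and their selector $(\widehat k,\widehat l)$ minimizes it. Their oracle $(k^*,l^*)$ minimizes $D(k)^2+D'(l)^2$. Ties may be broken by any measurable rule. Because the criterion separates, $\widehat k$ minimizes $\widehat D$ and $\widehat l$ minimizes $\widehat D'$.

\section{Theoretical results}

\subsection{Excess risk bound}

We need only one condition.

\begin{assumption}\label{as:bound}
There is a constant $M>0$ such that, for all $k,l,s$, $|H(\widehat p^s_k,\widehat b^s_l)|\leq M$ almost surely at an independent observation $O$.
\end{assumption}

This follows from Assumption~5.4 of \citet{cui2024}: if the estimates and $h_1,\ldots,h_4$ are bounded by $B$, one may take $M=B^3+2B^2+B$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:bound},
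\begin{equation}\label{eq:root}
[E\{D(\widehat k)^2\}]^{1/2}\leq[E\{D(k^*)^2\}]^{1/2}+\varepsilon,\qquad
\varepsilon=\left[\frac{32M^2\{1+\log(2KL)\}}{m}\right]^{1/2}.
\end{equation}
If $m\geq\rho n$ for some $\rho>0$, then with $C=128M^2/\rho$, for every $\delta>0$ and every $1\leq q\leq2$,
\begin{equation}\label{eq:main}
E\{D(\widehat k)^2\}\leq(1+\delta)E\{D(k^*)^2\}
+\frac{C\log(1+KL^2)}{n^{1/q}}\left(\frac{1+\delta}{\delta}\right)^{(2-q)/q}.
\end{equation}
Both bounds also hold for $D'(\widehat l)$ and $D'(l^*)$, with $K$ and $L$ interchanged.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. Expanding $\widehat D(k)^2$ would produce double sums over the validation sample, and hence U-statistics. We avoid the expansion, since $\widehat D$ has the same minimizers as its square and is a Lipschitz function of ordinary sample means.

To recover Theorem~5.1 of \citet{cui2024}, write $U^s_{(k,l)}(k_0,l_0)=H(\widehat p^s_k,\widehat b^s_l)-H(\widehat p^s_{k_0},\widehat b^s_{l_0})$. Its first assertion is
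\begin{align}
\frac1S\sum_{s=1}^S E\Big([\PP^1\{U^s_{(\widehat k,\widetilde l_1)}(\widehat k,\widetilde l_2)\}]^2\Big)
&\leq\frac{1+2\delta}{S}\sum_{s=1}^S E\Big([\PP^1\{U^s_{(k^*,\bar l_1)}(k^*,\bar l_2)\}]^2\Big)\notag\\
&\quad+\frac{C_1(1+\delta)\log(1+KL^2)}{n^{1/q}}\left(\frac{1+\delta}{\delta}\right)^{(2-q)/q},\label{eq:source}
\end{align}
where $(\widetilde l_1,\widetilde l_2)$ attains $\widehat D(\widehat k)$ and $(\bar l_1,\bar l_2)$ attains $D(k^*)$. By definition,
\[
\frac1S\sum_{s=1}^S[\PP^1\{U^s_{(k,l_1)}(k,l_2)\}]^2=\|\psi_{k,l_1}-\psi_{k,l_2}\|^2 .
\]
Thus the left side of \eqref{eq:source} is at most $E\{D(\widehat k)^2\}$, and the first term on the right equals $(1+2\delta)E\{D(k^*)^2\}$. Hence \eqref{eq:main} implies \eqref{eq:source} with $C_1=C$. The second assertion of their theorem exchanges rows and columns, and follows from the bound for $D'$ with $C_2=C$. Our conclusion is somewhat stronger, as it controls the largest true perturbation at $\widehat k$, and not only the one that appears largest in the sample.

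\begin{remark}\label{rem:conv}
We have made explicit two conventions that are implicit in the original statement. First, a remainder written in terms of $n$ presumes that the validation samples hold a non-vanishing fraction of the data. Second, the outer expectation, described there as being over the training data, must cover all the data that determine $\widehat k$. Appendix~\ref{app:lower} shows that \eqref{eq:source} fails if either convention is dropped.
\end{remark}

\subsection{Optimality of the remainder}

The proof of Theorem~\ref{thm:main} passes through the bound
\begin{equation}\label{eq:min}
E\{D(\widehat k)^2\}-(1+\delta)E\{D(k^*)^2\}\leq\min\left(4M\varepsilon,\ \frac{1+\delta}{\delta}\,\varepsilon^2\right).
\end{equation}
The two terms in the minimum give the cases $q=2$ and $q=1$, and together they imply every intermediate case. The next result, which is not needed for Theorem~\ref{thm:main}, shows that both terms have the right order.

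\begin{proposition}\label{prop:lower}
Let $K\geq2$, $L=2$ and $S=1$, with a validation sample of fixed size $m$, and put $\eta=\{(\log K)/(2m)\}^{1/2}$. There is an $m_0(K)$ such that, for all $m\geq m_0(K)$ and $0<\delta\leq1/20$, some doubly robust functional, law and learners satisfy Assumption~\ref{as:bound} with $M=3$ and
\[
E\{D(\widehat k)^2\}-(1+2\delta)E\{D(k^*)^2\}\geq\frac1{10}\min\left(\eta,\ \frac{\eta^2}{20\delta}\right).
\]
\end{proposition}

In this setting $\varepsilon/\eta$ is bounded by an absolute constant. The elementary argument therefore loses only a constant factor in the worst case for this selector.

Our results concern the pseudo-risk. Passing from it to the bias or consistency of the final estimator requires further conditions on the learners, such as those in Sections~5.1 and~5.3 of \citet{cui2024}, which we do not revisit.

\appendix

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

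We use Hoeffding's inequality \citep[Theorem~2]{hoeffding1963}: if $\bar Z$ is the mean of $N$ independent variables with values in $[-M,M]$, then $\pr(|\bar Z-E\bar Z|>t)\leq2\exp\{-Nt^2/(2M^2)\}$ for all $t>0$.

\medskip\noindent
{\it Step 1: comparing diameters.} Let $\Delta=\max_{k,l}\|\widehat\psi_{k,l}-\psi_{k,l}\|$. By the triangle inequality, $|\widehat D(k)-D(k)|\leq2\Delta$ for every $k$. Since $\widehat k$ minimizes $\widehat D$,
\begin{equation}\label{eq:chain}
D(\widehat k)\leq\widehat D(\widehat k)+2\Delta\leq\widehat D(k^*)+2\Delta\leq D(k^*)+4\Delta .
\end{equation}

\medskip\noindent
{\it Step 2: bounding $\Delta$.} Let $\Delta_s=\max_{k,l}|\widehat\psi^s_{k,l}-\psi^s_{k,l}|$. Then $\Delta^2\leq S^{-1}\sum_s\Delta_s^2$, so we may treat one split at a time. Conditionally on $T^s$ and the $s$-th training sample, $\widehat\psi^s_{k,l}$ is the mean of $n_s$ independent variables in $[-M,M]$, and its expectation is $\psi^s_{k,l}$. By Hoeffding's inequality and a union bound over $(k,l)$, the event
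\[
n_s\Delta_s^2/(2M^2)>\log(2KL)+u
\]
has conditional probability at most $e^{-u}$ for each $u\geq0$. Integrating over $u$, the conditional mean of $\Delta_s^2$ is at most $2M^2\{1+\log(2KL)\}/n_s$. Taking expectations and averaging over $s$ gives $E\{(4\Delta)^2\}\leq\varepsilon^2$. Now \eqref{eq:root} follows from \eqref{eq:chain} and the triangle inequality in $L^2$.

\medskip\noindent
{\it Step 3: squaring.} Write \eqref{eq:root} as $r\leq r_*+\varepsilon$. As $0\leq r,r_*\leq2M$ and $2r_*\varepsilon\leq\delta r_*^2+\varepsilon^2/\delta$, we have both
\[
r^2-r_*^2\leq(r+r_*)\varepsilon\leq4M\varepsilon
\qquad\text{and}\qquad
r^2\leq(1+\delta)r_*^2+\frac{1+\delta}{\delta}\,\varepsilon^2 .
\]
This proves \eqref{eq:min}, and it remains to rewrite the remainder. Put $\lambda=\log(1+KL^2)\geq\log2$. Then $1+\log(2KL)\leq4\lambda$, so $\varepsilon^2\leq C\lambda/n$. Also $\rho\leq m/n\leq1$, so $(4M)^2\leq C\lambda$ and $4M\varepsilon\leq C\lambda n^{-1/2}$. With $x=(1+\delta)/(\delta n^{1/2})$, the right side of \eqref{eq:min} is therefore at most
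\[
\frac{C\lambda}{n^{1/2}}\min(1,x)\leq\frac{C\lambda}{n^{1/2}}\,x^{(2-q)/q}
=\frac{C\lambda}{n^{1/q}}\left(\frac{1+\delta}{\delta}\right)^{(2-q)/q},
\]
because $0\leq(2-q)/q\leq1$. This proves \eqref{eq:main}. Transposing the two arrays gives the bounds for $D'$. \qed

\subsection{Proof of Proposition~\ref{prop:lower} and Remark~\ref{rem:conv}}\label{app:lower}

Take the expected conditional covariance of $A$ and $Y$ given $X$, for which $H(p,b)=\{A-p(X)\}\{Y-b(X)\}$. Let $A=Y=0$, and let $X$ be uniform on $\{-1,1\}^K$. Suppose $m$ is large enough that $\eta\leq1$, and put $a=\min\{1,\eta/(20\delta)\}$, so that $\eta\leq a\leq1$. Consider the non-random learners
\[
\widehat b_1=0,\qquad\widehat b_2=1,\qquad\widehat p_1=a,\qquad\widehat p_k(x)=a+\eta+x_k\quad(k\geq2).
\]
Assumption~\ref{as:bound} holds with $M=3$. If $\bar X_k$ is the validation mean of the $k$-th coordinate, then
\[
D(1)=\widehat D(1)=a,\qquad D(k)=a+\eta,\qquad\widehat D(k)=|a+\eta+\bar X_k|\quad(k\geq2).
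\]
Hence $k^*=1$, whereas $\widehat k\neq1$ as soon as $-2\eta<\bar X_k<-\eta$ for some $k\geq2$.

These $K-1$ events are independent and do not involve $\delta$. Let $t=\{(\log K)/2\}^{1/2}$, and let $\phi$ be the standard normal density. By the central limit theorem, as $m\to\infty$ their common probability tends to
\[
\int_t^{2t}\phi(z)\,dz\geq t\phi(2t)=\frac{t}{(2\pi)^{1/2}K}>\frac{0.23}{K}.
\]
So for $m\geq m_0(K)$,
\[
\pr(\widehat k\neq1)\geq1-(1-0.23/K)^{K-1}\geq1-e^{-0.115}>1/10 .
\]
It follows that $E\{D(\widehat k)^2\}\geq a^2+a\eta/5$. Since $2\delta a^2\leq a\eta/10$, we obtain $E\{D(\widehat k)^2\}-(1+2\delta)a^2\geq a\eta/10$, which proves the proposition.

For Remark~\ref{rem:conv}, take $K=L=2$ and break ties so that $\widetilde l_1\neq\widetilde l_2$. The left side of \eqref{eq:source} then equals $E\{D(\widehat k)^2\}$. With $\delta=1/20$, the excess just found is at least $(\log2)/(20m)$. This is not $O(1/n)$ if $m/n\to0$, so the first convention is needed.

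For the second, take $a=1$ and $\eta=1/2$ in the same construction. The learners are non-random, so averaging over the training sample alone has no effect. On the event $\bar X_2=-1$, which has positive probability for every $m$, we have $\widehat k=2$, $D(\widehat k)^2=9/4$ and $D(k^*)^2=1$. Without averaging over the validation sample, \eqref{eq:source} would fail on this event for $\delta=1/2$ and large $n$. \qed

\end{document}
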